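# Omnipredictors for Unknown Groups: Learning Halfspaces and Polytopes in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Livni-Navon, Reingold and Yang showed that one predictor can serve many constrained loss minimization tasks. Their construction needs the groups in the constraints to be disjoint and known during training, and it needs a weak agnostic learner for the benchmark class. We remove these requirements when groups and benchmarks are halfspaces. For every distribution over $n$-dimensional points with $b$-bit coordinates, we learn such a predictor in time $\exp(n^{3/4}\,\mathrm{poly}(\log(nb)/\varepsilon))$. The main step is an agnostic learner for halfspaces with this running time. The same method PAC learns intersections of polynomially many halfspaces in time $\exp(n^{3/4}\,\mathrm{polylog}(nb))$. No result assumes a margin or Boolean features.

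## 1 Introduction

A hospital that trains a risk model seldom knows how the model will be used. Budgets change, and an audit may later single out a group of patients that nobody had thought to protect. An omnipredictor (Gopalan et al., 2022) is trained once and then post-processed to compete with a benchmark class under many losses. Hu et al. (2023) extended this guarantee to tasks with budget and fairness constraints.

**Known Groups and Learning Oracles.** The constructions of Hu et al. start from a partition of the population that is fixed before training. They also rely on multicalibration (Hébert-Johnson et al., 2018), which is obtained by a reduction to weak agnostic learning. A natural way to allow unforeseen, overlapping groups is to protect every group defined by a linear score (Kearns et al., 2018). Linear classifiers are also the most basic benchmark. In both roles the reduction needs an agnostic learner for halfspaces under arbitrary distributions, and the generic one is exhaustive search in time $2^{\Theta(n\log n)}$.

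**The Difficulty of Numerical Features.** Polynomial regression can approximate the sign of $\langle w,x\rangle$ when $|\langle w,x\rangle|$ is usually comparable to its root mean square. Under an arbitrary distribution, this quantity can range over $\mathrm{poly}(n,b)$ orders of magnitude. The labels may carry information only at the smallest of them. An algorithm that makes even one guess per order of magnitude takes exponential time.

### 1.1 Our Contributions

**Omnipredictors for Unknown Groups.** We learn an omnipredictor, in the sense of Hu et al., for all tasks whose objective and constraints are defined through halfspace groups (Theorem 4.2). The groups may overlap and may be chosen after training. The learner uses no oracle. Solving a task afterwards takes polynomially many unlabeled examples and evaluations of the predictor.

**Agnostic Learning of Halfspaces.** We achieve error $\mathsf{opt}+\varepsilon$ against halfspaces in time $\exp(n^{3/4}\mathrm{poly}(\log(nb)/\varepsilon))$ under every distribution (Theorem 4.1). The guarantee extends to arbitrary functions of $k$ halfspaces, with an extra factor $\mathrm{poly}(k)$ in the exponent.

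**Learning Polytopes.** We learn intersections of $k$ halfspaces in time $\exp(n^{3/4}\mathrm{polylog}(nb)\log(k/\varepsilon))$ (Theorem 5.1). The labels may be arbitrary, in which case we compete with the best polytope that makes no false negative errors.

To our knowledge, no $2^{o(n)}$-time algorithm has been published for either learning problem when $b$, and the number of facets, are arbitrary polynomials in $n$. Our learners are improper. We do not show that the exponent $3/4$ is optimal.

### 1.2 Related Work

Globus-Harris et al. (2023) post-process multicalibrated predictors to satisfy fairness constraints on intersecting groups. Their groups are given in advance, and their algorithm relies on a learning oracle.

Two recent papers are closest to ours. Alman, Patel and Servedio (2026) learn functions of $k$ halfspaces over $\mathbb R^n$ from noiseless labels in time $2^{\sqrt n(\log n)^{O(k)}}$. This is faster than our algorithm for constant $k$, but it is subexponential only for $k=O(\log n/\log\log n)$. Esfandiari and Hajiaghayi (2026) agnostically learn halfspaces over the Boolean cube in time $2^{O(n/\log\log n)}$. They allow much smaller $\varepsilon$ and richer compositions than Theorem 4.1 does, including intersections of nearly $n^2$ halfspaces.

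Polynomial regression is due to Kalai et al. (2008). Diakonikolas, Kane and Ren (2025) combine it with guessing to learn disjunctions agnostically. Patel and Vempala (2026) learn polytopes under a margin assumption. Statistical query algorithms for polytopes need time $2^{\Omega(\sqrt n)}$ (Klivans and Sherstov, 2007).

Our proofs use several earlier ideas:

- Guessing a Gaussian vector correlated with the target, and the regions in Appendix C, come from Alman, Patel and Servedio.
- Splitting a distribution to lower a covariance potential is related to outlier removal (Dunagan and Vempala, 2004) and stochastic localization (Eldan, 2013).
- The vector estimated in Lemma A.4 appears in non-Gaussian component analysis (Blanchard et al., 2006). Our use of it resembles the lattice decoder of Dadush, Regev and Stephens-Davidowitz (2014).
- Lemma A.7 is a spectrally constrained form of trimmed regression (Bhatia, Jain and Kar, 2015).

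## 2 Problem Setup

### 2.1 Halfspaces and Conventions

Individuals are vectors of $b$-bit rationals. We append a constant coordinate and clear denominators, which changes $n$ by one and $b$ by a polynomial factor. We may thus take $X$ to consist of nonzero vectors in $\mathbb Z^n$ with entries of magnitude at most $2^b$.

By the usual bound on vertices of linear programs, every halfspace on $X$ equals $\mathbf 1(\langle w,x\rangle>0)$ for some $w$ with $1\le|\langle w,x\rangle|\le2^{b'}$ on $X$, where $b'=\mathrm{poly}(n,b)$. A *weight vector* always means such a $w$.

Let $\varepsilon\le1/4$ and $\ell=\log(nb)/\varepsilon$. The notations $\tilde O$ and $\tilde\Omega$ hide factors $\ell^{O(1)}$. We take $n$ large and assume $\ell\le n^c$ for a small constant $c$. Beyond this range, our time bounds exceed the cost of exhaustive search on a sample.

We describe algorithms in exact arithmetic. They use eigendecompositions, convex programs, Gaussian samples and rapidly convergent series. The inequalities leave room for rounding errors, so finite precision costs only a polynomial factor.

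### 2.2 Tasks and Omnipredictors

Let $\mathcal D$ be a distribution over $X\times\{0,1\}$. Actions are binary, and a randomized action function is a map $c:X\to[0,1]$.

A *task* has an objective $f_0$ and finitely many constraints $f_j$, $j\in J$. Each has the form $f_j(x,a,y)=f_j'(g_j(x),a,y)\in[-1,1]$ for some halfspace $g_j$. Write
$$F_j^{\mathcal D}(c)=\mathbb E_{\mathcal D}\big[(1-c(x))f_j(x,0,y)+c(x)f_j(x,1,y)\big].$$
The task is to minimize $F_0^{\mathcal D}$ subject to $F_j^{\mathcal D}\le0$ for all $j\in J$. Given the base rates, this covers budgets, statistical parity and equalized odds. Let $\mathcal T$ be the class of all such tasks, and let $\mathcal C$ be the class of mixtures of halfspaces.

Let $\mathsf{sol}_{\mathcal D}(T,\beta,\varepsilon)$ be the set of $c$ with objective at most $\beta$ and every constraint at most $\varepsilon$. Let $\mathsf{opt}_{\mathcal D}(T,\mathcal C,\varepsilon)$ be the infimum of the $\beta$ for which this set meets $\mathcal C$. For a predictor $p:X\to[0,1]$, the distribution $\mathcal D_p$ keeps $x$ and redraws $y\sim\mathsf{Ber}(p(x))$.

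**Definition 2.1** (Hu et al., 2023). A predictor $p$ is a $(\mathcal T,\mathcal C,\mathcal C_p,\varepsilon)$-*omnipredictor* if
$$\mathcal C_p\cap\mathsf{sol}_{\mathcal D_p}(T,\beta+\varepsilon/3,2\varepsilon/3)\subseteq\mathsf{sol}_{\mathcal D}(T,\beta^*+\varepsilon,\varepsilon)$$
for every $T\in\mathcal T$ for which $\beta^*=\mathsf{opt}_{\mathcal D}(T,\mathcal C,0)$ and $\beta=\mathsf{opt}_{\mathcal D_p}(T,\mathcal C_p,\varepsilon/3)$ are finite.

## 3 Our Approach

Fix points $x_1,\dots,x_m\in X$. A *cell* is a nonempty set $S\subseteq[m]$, identified with its points and given the uniform distribution. It is $(K,\varepsilon)$-*anticoncentrated* for $w$ if
$$\Pr_S\big[|\langle w,x\rangle|<\sigma_S/K\big]\le\varepsilon,\qquad\text{where }\sigma_S^2=\mathbb E_S\langle w,x\rangle^2 .$$
All our results follow from one lemma, which does not involve labels.

**Lemma 3.1.** There are $K=\tilde O(1)$ and a randomized algorithm with the following guarantee. Given $m\le2^{n^2}$ points, it runs in time $\mathrm{poly}(m)\exp(\tilde O(n^{3/4}))$ and outputs a family $\mathcal F$ of $\exp(\tilde O(n^{3/4}))$ cells. For every weight vector $w$, with probability at least $1-\varepsilon$, there is a partition of $[m]$ into cells of $\mathcal F$ whose $(K,\varepsilon)$-anticoncentrated cells contain at least $(1-\varepsilon)m$ points.

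The proof, in Appendix A, tracks the order of magnitude $\Lambda(x)=\lfloor\log_2|\langle w,x\rangle|\rfloor$. Its entropy is only $O(\log(nb))$. Until a cell is anticoncentrated, we can refine it so as to gain information about $\Lambda$, at a cost of $\tilde O(n^{3/4})$ per unit of information.

How we refine depends on the small set $N$ of points with the largest values of $|\langle w,x\rangle|$.

1. Suppose some direction has a heavy tail of mass roughly $n^{-1/4}$ or more inside $N$. We split the cell until its moments are well behaved. A very noisy guess of the direction can then be denoised, and this isolates part of $N$.
2. Otherwise, $N$ has little influence outside a subspace of dimension $\tilde O(n^{3/4})$. Robust regression recovers the other coordinates of $w$ without guessing. Inside the subspace, $\tilde O(n^{3/4})$ sample points guide a search across all orders of magnitude at once.

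## 4 Omnipredictors from Agnostic Learning

The two theorems of this section are proved in Appendix B.

**Theorem 4.1.** Given examples $(x,z)$ from any distribution over $X\times[-1,1]$, one can learn in time $\exp(n^{3/4}(k\ell)^{O(1)})$ a function $q:X\to\{-1,1\}$ such that, with probability at least $0.99$,
$$\mathbb E[z\,q(x)]\ge\mathbb E[z\,\tau(h_1(x),\dots,h_k(x))]-\varepsilon$$
for all halfspaces $h_1,\dots,h_k$ and all $\tau:\{0,1\}^k\to[-1,1]$. In particular, halfspaces are agnostically learnable to error $\mathsf{opt}+\varepsilon$ in time $\exp(\tilde O(n^{3/4}))$.

Here and below, the time bound also bounds the sample size and the time to evaluate the output.

Let $\mathcal C_p^k$ be the class of functions $\tau(p(x),h_1(x),\dots,h_k(x))$ with values in $[0,1]$, where the $h_i$ are halfspaces.

**Theorem 4.2.** There is $k=O(\varepsilon^{-2})$ such that, for every $\mathcal D$, a $(\mathcal T,\mathcal C,\mathcal C_p^k,\varepsilon)$-omnipredictor $p$ can be learned in time $\exp(\tilde O(n^{3/4}))$.

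For any task with $\beta$ finite, a member of $\mathcal C_p^k\cap\mathsf{sol}_{\mathcal D_p}(T,\beta+\varepsilon/3,2\varepsilon/3)$ can then be found from $\mathrm{poly}(1/\varepsilon)\log(2+|J|)$ unlabeled examples. Apart from evaluating $p$ on them, this takes polynomial time. Both algorithms succeed with probability at least $0.99$.

## 5 Hard Constraints and Polytopes

Some tasks forbid one kind of error. Under such a constraint we can compete with a much richer class. A $k$-*polytope* is an intersection of $k$ halfspaces.

**Theorem 5.1.** Let $k/\varepsilon\le2^n$. For every $\mathcal D$, one can learn a set $H\subseteq X$ in time
$$\exp\big(n^{3/4}\,\mathrm{polylog}(nb)\,\log(k/\varepsilon)\big)$$
such that the following hold with probability at least $0.99$:

1. $\Pr[y=1,\,x\notin H]\le\varepsilon$.
2. $\Pr[y=0,\,x\in H]\le\Pr[y=0,\,x\in H^*]+\varepsilon$ for every $k$-polytope $H^*$ with $\Pr[y=1,\,x\notin H^*]=0$.

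In particular, $k$-polytopes are PAC learnable in this time under every distribution.

The proof is in Appendix C.

## A Proof of Lemma 3.1

Write $\Sigma_S=\mathbb E_S[xx^\top]$. To *whiten* $S$ is to choose coordinates on its span in which $\Sigma_S=I$. Weight vectors are transformed so that inner products with points of $S$ are preserved. A cell is *round* if all its whitened points satisfy $|x|^2\le8n$.

### A.1 Guessing Trees

A *guessing tree* is built without knowledge of $w$. Each node holds a cell and some side information. There are two kinds of internal nodes.

- At a *split node*, the children partition the cell. The edge from $S$ to a part $B$ costs $\log(|S|/|B|)$.
- At a *guess node*, a randomized routine is run repeatedly. The $i$-th child holds the same cell together with the $i$-th outcome. Its edge costs $\log(4i^2)$.

Every computation at a node is cut off after time $\mathrm{poly}(m)\exp(\tilde O(n^{3/4}))$.

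A *strategy*, which may depend on $w$, keeps one child of each guess node. Its leaves partition the root cell. Its *cost* is the path cost averaged over points, so a split contributes its entropy.

Suppose one run of a routine gives a suitable outcome with probability at least $e^{-\pi}$. By Jensen's inequality, the first suitable child has expected cost at most $2\pi+\log4$. We say that the outcome can be *guessed at price* $\pi$. A choice among $\mathrm{poly}(n,b)$ options, such as which case applies or whether a loop has ended, has price $\tilde O(1)$. We make such guesses without comment.

**Lemma A.1.** Every round cell $S$ has a guessing tree in which, for each $w$, some strategy does one of the following.

- *Finish.* At expected cost $\tilde O(n^{3/4})$, it splits off an $(\tilde O(1),2\varepsilon)$-anticoncentrated cell of size at least $(1-2\varepsilon)|S|$.
- *Progress.* For some $\delta\ge n^{-1/4}$, at expected cost $\tilde O(\delta n^{3/4})$, it produces a partition of $S$ whose mutual information with $\Lambda$ is $\tilde\Omega(\delta)$.

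We establish eight helper lemmas and then prove Lemmas A.1 and 3.1.

### A.2 Round and Stable Cells

**Lemma A.2.** Every cell can be partitioned into $\mathrm{poly}(n,b)$ round cells in expected polynomial time.

*Proof.* Since $\log m\le n^2$, it suffices to find a round subset containing a $1/\mathrm{poly}(n,b)$ fraction of the cell and then repeat.

Apply Claim D.2 to the cell, delete the support of the resulting distribution, and continue until no point remains. This gives at least $|S|/(n^2+1)$ distributions $\pi_i$ with disjoint supports. Let $\Sigma_i$ be the second moment matrix of $\pi_i$, let $r_i$ be its rank, and let $d_i$ be the logarithm of the product of its nonzero eigenvalues.

Clearly $d_i\le\mathrm{poly}(n,b)$. The uniform distribution on $r_i$ independent remaining points has eigenvalue product at least $r_i^{-r_i}$, by integrality. Claim D.2 and the AM–GM inequality therefore give $d_i\ge-n\log n-1$.

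Group the indices by $r_i$ and by $\lfloor100d_i\rfloor$. Take a largest group, and let $i$ be its first index. For $j$ in the group, the eigenvalues of $\Sigma_i^+\Sigma_j$ on the common span satisfy $\sum(\lambda-1-\log\lambda)\le1/50$. Hence $\Sigma_j\succeq\Sigma_i/2$.

Draw one point from each $\pi_j$ in the group. If the group has at least $Cn\log n$ members, Claim D.1 shows that, with probability at least $1/2$, the drawn set has second moment at least $\Sigma_i/4$. It is then round. If the group is smaller, then $|S|\le\mathrm{poly}(n,b)$ and a singleton suffices. ∎

Let $S$ be round and whitened, and let $B\subseteq S$. For $\lambda>0$, let $P_\lambda$ project onto the eigenvectors of $\Sigma_B$ with eigenvalue at least $\lambda$. The $\lambda$-*features* on $B$ are $\bar x=\Sigma_B^{-1/2}P_\lambda x$. They satisfy $\mathbb E_B[\bar x\bar x^\top]=I$ and $|\bar x|^2\le8n/\lambda$. We call them $L$-*stable* if
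$$\mathrm{Var}_B(\bar x^\top Q\bar x)\le L\|Q\|_F^2\quad\text{and}\quad\Pr_{x'\sim B}\big[|\langle\bar x,\bar x'\rangle|>s|\bar x|\big]\le e^{1-s^2/L}\tag{1}$$
for all matrices $Q$, all $x\in B$ and all $s>0$.

**Lemma A.3.** Let $L\ge n^{1/4}$ and $\theta\in[1/n,1]$. In polynomial time one can partition $S$, with entropy $\tilde O(n/L)$, so that on every part the $\lambda$-features are $L$-stable for all $\lambda\ge\theta$.

*Proof.* Give a part $B$ the potential $\log\det(\Sigma_B+\theta I)$. The average potential can fall by at most $n\log(2/\theta)$ in total.

For $G\subseteq B$ of relative size $\mu$, put
$$\Delta=(\Sigma_B+\theta I)^{-1/2}(\Sigma_G-\Sigma_B)(\Sigma_B+\theta I)^{-1/2},\qquad\Psi(G)=\operatorname{tr}\Delta-\log\det(I+\Delta)\ge0 .$$
Splitting $B$ into $G$ and $B\setminus G$ lowers its average potential by $\mu\Psi(G)+(1-\mu)\Psi(B\setminus G)$, because the trace terms cancel. The split has entropy at most $\mu\log(e/\mu)$.

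Let $L_0=L/(C\log^2n)$. We split whenever one of the polynomially many test sets below has $\Psi(G)>L_0\log(e/\mu)$. The total entropy is then at most $n\log(2/\theta)/L_0$.

Consider a final part and one of its at most $n$ nonzero projections $P_\lambda$ with $\lambda\ge\theta$. The matrix $\bar\Delta=\mathbb E_G[\bar x\bar x^\top]-I$ equals $W\Delta W^\top$ for a matrix $W$ with $\|W\|^2\le2$. We use the inequality $u-\log(1+u)\ge u^2/(2\max(1,1+u))$.

The first test sets are the events in the second part of (1). For $s\ge2$, such a set has $\lambda_{\max}(\bar\Delta)\ge s^2-1$, so $\Psi(G)\ge s^2/11$. This gives the tail bound. For $s<2$ the bound is trivial.

For the variance bound, let $q=\langle Q,\bar x\bar x^\top-I\rangle$ have the largest variance subject to $\|Q\|_F=1$. This is an eigenvector computation. The remaining test sets are $G=\{\pm q\ge s\}$. Since $I+\Delta\preceq I/\mu$,
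$$\mu s^2\le\mu\|\bar\Delta\|_F^2\le8\Psi(G)\le8L_0\log(e/\mu).$$
Also $|q|\le9n^2$. Treating $\mu\le(9n^2)^{-2}$ separately, we get $s^2\Pr[|q|\ge s]=O(L_0\log n)$ for all $s$. Integrating gives $\mathbb Eq^2=O(L_0\log^2n)\le L$. ∎

### A.3 Denoising a Guess

**Lemma A.4.** Let $\bar x$ be $L$-stable features on $B$ with $|\bar x|\le R$. For $x\in B$, let $h_x$ be a known function with $|h_x^{(j)}|\le\Omega^j$ on $\mathbb R$ for all $j\ge0$. For an unknown vector $v$ with $|v|\le n$, put $f_j(x)=h_x^{(j)}(\langle v,\bar x\rangle)$ and $\chi=\mathbb Ef_1$.

Suppose $|f_j|\le\Omega^jF$ for all $j$, where $0\le F\le1$, $\mathbb EF\le\delta$ and $\delta\ge1/n$. Suppose also that
$$\Omega,\ 1/\eta=\tilde O(1),\qquad L=\tilde O(\sqrt n),\qquad LR^2=\tilde O(n^{3/2}),\qquad\delta LR^4=\tilde O(n^{9/4}).$$
Then, at price $\tilde O(1+n^{3/4}|v|^2)$, one can guess $\chi$ to within $n^{-3}$ and a vector $\hat z$ with
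$$\big|\hat z-(\mathbb E[f_0\bar x]-\chi v)\big|\le\eta\sqrt\delta .$$

*Proof.* For $t>0$, define the known map
$$M(g)=\mathbb E_x\Big[\bar x\sum_{i\ge0}\frac{(-t|\bar x|^2/2)^i}{i!}\,h_x^{(2i)}(\langle g,\bar x\rangle)\Big].$$
First let $g\sim\mathcal N(v,tI)$, and put $\xi_x=\langle g-v,\bar x\rangle$. By Taylor expansion, the inner sum equals $\sum_jf_j(x)H_j(\xi_x)/j!$. Here $H_j(\xi_x)$ is the monic Hermite polynomial of degree $j$ for variance $t|\bar x|^2$. These polynomials satisfy
$$\mathbb E[H_j(\xi_x)H_i(\xi_{x'})]=\mathbf 1(i=j)\,j!\,(t\langle\bar x,\bar x'\rangle)^j.$$
Writing $s=\langle\bar x,\bar x'\rangle$ for independent $x,x'\sim B$, we obtain
$$\mathbb E_g\big|M(g)-\chi(g-v)-\mathbb E[f_0\bar x]\big|^2=t\big\|\mathbb E[f_1(\bar x\bar x^\top-I)]\big\|_F^2+\sum_{j\ge2}\frac{t^j}{j!}\,\mathbb E[f_j(x)f_j(x')s^{j+1}].\tag{2}$$

Put $\alpha=t\Omega^2$. By duality, the variance bound in (1) says that for every function $f$,
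$$\big\|\mathbb E[f(\bar x\bar x^\top-I)]\big\|_F^2\le L\,\mathbb Ef^2.\tag{3}$$
So the first term of (2) is at most $\alpha L\delta$.

The dimension of the features is at most $R^2$. Applying (3) to each $f_2\bar x_i$, and then Bessel's inequality, gives
$$\mathbb E[f_2(x)f_2(x')s^3]=\sum_i\big\|\mathbb E[f_2\bar x_i\,\bar x\bar x^\top]\big\|_F^2\le(2LR^2+2R^2)\,\mathbb Ef_2^2 .$$
So the term $j=2$ is at most $2\alpha^2LR^2\delta$.

The terms $j\ge3$ sum to at most $\alpha^3\,\mathbb E[F(x)F(x')s^4e^{\alpha|s|}]$. Let $s_0=R\sqrt L\log n$, and suppose $\alpha s_0\le1$. By the tail bound in (1), the pairs with $|s|>s_0$ contribute $n^{-\omega(1)}$. By (3), the other pairs contribute at most
$$3\alpha^3s_0^2\,\big\|\mathbb E[F\bar x\bar x^\top]\big\|_F^2\le6\alpha^3s_0^2(R^2\delta^2+L\delta).$$

Under the hypotheses, some $t=1/\tilde O(n^{3/4})$ makes $\alpha s_0\le1$ and makes (2) at most $\eta^2\delta/16$. Guess $\hat\chi$ on a grid and set $\hat z=M(g)-\hat\chi g$. This is accurate enough with probability at least $1/2$.

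The routine actually draws $g\sim\mathcal N(0,tI)$. By Claim D.5, it succeeds with probability at least $e^{-|v|^2/t}/4$. ∎

### A.4 Heavy and Light Cells

Fix a round, whitened cell $S$. Probabilities refer to $S$ unless marked otherwise. Let $\rho=\varepsilon/\log^9n$ and $\kappa=10^{-4}$. Rescale $w$ by a power of two so that $Z=\langle w,x\rangle$ satisfies
$$\Pr[|Z|\ge1]\le\rho<\Pr[|Z|\ge1/2].$$
Both events are determined by $\Lambda$. Let $N=\{|Z|\ge1\}$.

**Lemma A.5.** For some $\kappa_1=\Theta(1/\log n)$, one of the following holds.

- *Heavy case.* There are $v$ and $\delta\in[n^{-1/4},1]$ with $|v|^2\le\delta$ and $\Pr[x\in N,\ |\langle v,x\rangle|\ge1]\ge\kappa_1\delta$. Here $\delta$ is one of $O(\log n)$ fixed values.
- *Light case.* At price $\tilde O(n^{3/4})$ one can guess a subspace $U$, of dimension at most $r=\tilde O(n^{3/4})$, such that $\mathbb E[\mathbf 1_N\langle e,x\rangle^2]\le\kappa|e|^2/2$ for all $e\perp U$.

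*Proof.* Let $\delta_0=n^{-1/4}$. Minimize $\lambda_{\max}(\mathbb E[\mathbf 1_N(1-E)xx^\top])$ over functions $E:S\to[0,1]$ of mean $\delta_0$.

Suppose the minimum exceeds $\kappa/4$. By the minimax theorem, there is $Q\succeq0$ of trace one such that $q=x^\top Qx$ satisfies $\mathbb E[\mathbf 1_N(1-E)q]>\kappa/4$ for every such $E$. Since $\mathbb Eq=1$, we may take $E\ge\mathbf 1(q>1/\delta_0)$. The points of $N$ with $q\le1$ contribute at most $\rho$. So some power of two $s\le1/\delta_0$ has
$$\Pr[x\in N,\ q\ge s]=\Omega(1/(s\log n)).$$
Draw $\xi\sim\mathcal N(0,Q)$. For each point in this event, $|\xi|\le3$ and $|\langle\xi,x\rangle|\ge\sqrt s$ both hold with probability at least $0.3-1/9$. Hence some $v=\xi/\sqrt s$ works with $\delta=9/s$. We have $\delta\le1$ because $\kappa_1\delta\le\rho$.

Otherwise, let $E$ be a minimizer. Draw $r=O(\delta_0n\log n)$ points with density $E/\delta_0$, and let $U$ be their span. Apply Claim D.1 to the matrices $\delta_0xx^\top+\kappa I/4$, which equal $\kappa I/4$ on $U^\perp$. With probability at least $1/2$ we get $\mathbb E[Exx^\top]\preceq\kappa I/4$ on $U^\perp$, and the claim follows. Uniformly drawn points therefore succeed with probability at least $\delta_0^r/2$. ∎

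**Lemma A.6.** In the heavy case, some strategy makes progress.

*Proof.* We first construct a smooth step. Let $q=\lceil2\log_2n\rceil$, and let $\psi$ be the probability density proportional to $\mathrm{sinc}^{2q}(32z)$, where $\mathrm{sinc}\,z=\sin z/z$. Put
$$h(z)=\int_0^z\big(\psi(s-3/8)+\psi(s+3/8)\big)\,ds .$$
This function is odd and increasing, with $|h|\le1$ and $h(1/2)\ge1/2$. From $\mathrm{sinc}\,z=\frac12\int_{-1}^1e^{isz}ds$ we get $|\mathrm{sinc}^{(j)}z|\le\min(1,2/|z|)$. Leibniz's rule then gives $\Omega=O(\log n)$ such that, for all $j\ge0$, we have $|h^{(j)}|\le\Omega^j$ everywhere and $|h^{(j)}|\le\Omega^jn^{-2}$ on $[-1/4,1/4]$.

Apply Lemma A.3 with $L=n^{1/4}/\delta$ and $\theta=\kappa_1/80$. This costs $\tilde O(\delta n^{3/4})$. For each part $B$, let $\delta_B=\delta+\mathbb E_B\langle v,x\rangle^2$. The average of $\delta_B$ is at most $2\delta$. Call $B$ *rich* if
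$$\Pr_B[x\in N,\ |\langle v,x\rangle|\ge1]\ge\kappa_1\delta_B/4 .$$
The other parts hold at most $\kappa_1\delta/2$ of this event's mass. By Chebyshev's inequality, $\sum_{B\text{ rich}}\Pr[B]\,\delta_B\ge\kappa_1\delta/2$.

In each rich part we will guess, at price $\tilde O(\delta_Bn^{3/4})$, a set $G_B$ with
$$\Pr_B[G_B\cap N]\ge\kappa_1\delta_B/8\qquad\text{and}\qquad\Pr_B[G_B]\le\delta_B\log^7n.\tag{4}$$
This proves the lemma, as follows. Split off these sets and let $G$ be their union. Then $\Pr[G\cap N]\ge\kappa_1^2\delta/16$, and $d=\Pr[N\mid G]\ge10\rho$. The mutual information between $\mathbf 1_G$ and $\mathbf 1_N$ is at least $\Pr[G]\,(d\log(d/\rho)-d)\ge\Pr[G\cap N]$.

If $\delta_B\ge\log^{-7}n$, take $G_B=B$. Otherwise use the $\lambda$-features with $\lambda=\theta\delta_B/\delta$. For $R^2=8n/\lambda$,
$$LR^2\le8n^{3/2}/\theta\qquad\text{and}\qquad\delta_BLR^4\le64n^{9/4}/\theta^2 .$$
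Write $Y=\langle P_\lambda v,x\rangle=\langle\bar v,\bar x\rangle$. Then $|\bar v|^2\le\delta_B$ and $\mathbb E_B(Y-\langle v,x\rangle)^2\le\lambda\delta=\theta\delta_B$. Hence
$$\Pr_B[x\in N,\ |Y|\ge1/2]\ge\kappa_1\delta_B/5.$$

Start from $G_B=\emptyset$. Repeat the following while $\Pr_B[x\notin G_B,\ |Y|\ge1/2]\ge\kappa_1\delta_B/20$.

Apply Lemma A.4 to $\bar v$, with $h_x=\mathbf 1(x\notin G_B)\,h$ and $F=\max(\mathbf 1(|Y|>1/4),n^{-2})$. Here $\mathbb E_BF\le17\delta_B$. Let $z=\mathbb E_B[f_0\bar x]$. Then $\langle z,\bar v\rangle=\mathbb E_B[f_0Y]\ge\theta\delta_B$, so
$$\theta^2\delta_B\le|z|^2\le17\delta_B.$$
Also $|\chi\bar v|\le17\Omega\delta_B^{3/2}\le|z|/8$. We may therefore guess $\hat z$ with $|\hat z-z|\le|z|/4$.

Add $G'=\{|\langle\hat z,\bar x\rangle|\ge\theta^2/68\}$ to $G_B$. By Chebyshev's inequality, $\Pr_B[G']=O(\delta_B/\theta^4)$. We have $\mathbb E_B[f_0\langle\hat z,\bar x\rangle]\ge3|z|^2/4$, and the points outside $G'$ contribute at most $|z|^2/4$. Cauchy–Schwarz gives $\mathbb E_B[f_0^2\mathbf 1_{G'}]\ge\theta^2\delta_B/7$.

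Each repetition thus lowers $\mathbb E_Bf_0^2$ by at least $\theta^2\delta_B/7$. The loop ends after $O(\theta^{-2})$ repetitions, and then (4) holds. ∎

### A.5 Crossing All Scales in the Light Case

Assume that $U$ has been guessed correctly. By Claim D.3, there are a set $A\subseteq S\setminus N$ with $\Pr[A]\ge1-\Pr[N]-n^{-2}$ and a known $\beta=\mathrm{poly}(n,b)$ such that
$$|\langle u,x\rangle|\le\beta\|u\|_A\quad\text{for all }u\text{ and all }x\in A,\qquad\text{where }\|u\|_A^2=\mathbb E[\mathbf 1_A\langle u,x\rangle^2].\tag{5}$$
The algorithm does not know $A$.

Call $D:S\to[0,1]$ *admissible* if $\mathbb E[D\langle e,x\rangle^2]\le\kappa|e|^2$ for all $e\perp U$. Since $S$ is round, $\mathbf 1_{S\setminus A}$ is admissible. A semidefinite program computes
$$V(u)=\min_{D\text{ admissible}}\big(\mathbb E[(1-D)\langle u,x\rangle^2]\big)^{1/2},$$
and $V(u)\le\|u\|_A$. Let $\zeta=2^{-b'}$, so that $\zeta|w|\le1$.

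**Lemma A.7.** There is a polynomial-time map $\mathsf{Reg}$ on $U$ with $P_U\mathsf{Reg}(a)=a$ such that, for every vector $v$,
$$|\mathsf{Reg}(P_Uv)-v|\le4\|v\|_A+\zeta|v| .$$

*Proof.* Start from $u=a$. Repeat $b'$ times: take $D$ attaining $V(u)$, and subtract $P_{U^\perp}\mathbb E[(1-D)\langle u,x\rangle x]$ from $u$.

Let $e=u-v\in U^\perp$. Since $e=\mathbb E[\langle e,x\rangle x]$, the next error is
$$P_{U^\perp}\mathbb E\Big[x\Big(\mathbf 1_AD\langle e,x\rangle-\mathbf 1_A(1-D)\langle v,x\rangle+\mathbf 1_{S\setminus A}\langle e,x\rangle-\mathbf 1_{S\setminus A}(1-D)\langle u,x\rangle\Big)\Big].$$
By admissibility and Cauchy–Schwarz, the four terms have norms at most $\kappa|e|$, $\|v\|_A$, $\kappa|e|$ and $\sqrt\kappa\,V(u)$. Also $V(u)\le\|v\|_A+|e|$. So the next error is at most $|e|/2+2\|v\|_A$. ∎

A small value of $V(u)$ does not certify that $\|u\|_A$ is small, because $D$ may discard points of $A$. The next lemma shows that a few points of $A$ complete the certificate.

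**Lemma A.8.** For some $P=\exp(O(\log^2(nb)))$, one can guess at price $\tilde O(r)$ a set $A_0\subseteq A$ such that, for all $u$,
$$\|u\|_A\le P\Big(V(u)+\max_{x\in A_0}|\langle u,x\rangle|\Big).$$

*Proof.* Give the linear functions on $A$ the inner product $\mathbb E[\mathbf 1_Aff']$. Let $\mathcal L$ be the subspace of functions $\langle e,\cdot\rangle$ with $e\perp U$. Let $\phi=(\phi_i)$ be an orthonormal basis of its orthogonal complement, which has dimension at most $r$. For $G\subseteq A$, let $\omega(G)=\mathbb E[\mathbf 1_G|\phi|^2]\le r$. Define
$$\mathcal U(s,\eta)=\big\{u:\ \|u\|_A\le1,\ \ V(u)\le\eta,\ \ \omega\{x\in A:|\langle u,x\rangle|>\eta\}\le s\big\}.$$

*Step 1: differences are close to the span of $\phi$.* Let $u,u'\in\mathcal U(s,\eta)$ and $f=\langle u-u',\cdot\rangle$. Let $D$ be the pointwise maximum of the minimizers in $V(u)$ and $V(u')$. Then $\mathbb E[(1-D)f^2]\le4\eta^2$. Also $\mathbb E[D\langle e,x\rangle^2]\le4\kappa\|e\|_A^2$ for $e\perp U$, because $\|e\|_A^2\ge(1-\kappa)|e|^2$. So the projection of $f$ onto $\mathcal L$ has norm at most $2\eta+0.02\|f\|$.

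Outside a set $G$ with $\omega(G)\le2s$, we have $|f|\le2\eta$. Therefore
$$\big\|f-\langle\mathbb E[\mathbf 1_Gf\phi],\phi\rangle\big\|\le4\eta+0.02\|f\|.\tag{6}$$
Taking $u'=0$ and using Cauchy–Schwarz gives one consequence. If $\|u\|_A=1$ and $V(u)\le\eta\le0.01$, then $\omega\{|\langle u,x\rangle|>\eta\}\ge1/2$.

*Step 2: a small net.* For $s\ge1/2$, let $\mathcal K=\{\mathbb E[\mathbf 1_Gf\phi]:\|f\|\le1,\ \omega(G)\le2s\}$. For a standard Gaussian vector $\xi$ and $t=8\log n$,
$$\sup_{z\in\mathcal K}\langle z,\xi\rangle^2\le\sup_G\mathbb E[\mathbf 1_G\langle\phi,\xi\rangle^2]\le2st+\mathbb E\big[\mathbf 1_A(\langle\phi,\xi\rangle^2-t|\phi|^2)_+\big].$$
The last term has expectation $O(1)$. By Claim D.4, $\mathcal K$ is covered by $\exp(O(s\log n))$ balls of radius $0.1$.

Now take a subset of $\mathcal U(s,\eta)$ of diameter $d\ge100\eta$ in $\|\cdot\|_A$. Apply (6) to the differences from one fixed element. The subset splits into $\exp(O(s\log n))$ pieces of diameter at most $d/2$. Iterating, $\mathcal U(s,\eta)$ has a $100\eta$-net of size $\exp(O(s\log n\log(1/\eta)))$.

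*Step 3: sampling.* Let $\eta_j=(400\beta)^{-j}$ for $1\le j\le j_0=\lceil\log_2(2r)\rceil+2$, and let $P=1/\eta_{j_0}$. By homogeneity, it suffices to treat $u$ with $\|u\|_A=1$ and $V(u)\le1/P$, and to find $x\in A_0$ with $|\langle u,x\rangle|\ge1/P$.

The numbers $\omega_j=\omega\{|\langle u,x\rangle|>\eta_j\}$ lie in $[1/2,r]$. So $\omega_{j+1}\le2\omega_j$ for some $j$. Let $s$ be the power of two in $[\omega_{j+1},2\omega_{j+1})$, and let $u^\circ$ be the net point of $\mathcal U(s,\eta_{j+1})$ nearest to $u$. By (5), the two functions differ by at most $\eta_j/4$ on $A$. Hence the set $\{x\in A:|\langle u^\circ,x\rangle|>\eta_j/2\}$ has $\omega$-measure at least $s/4$, and $|\langle u,x\rangle|\ge1/P$ on it.

A point drawn in proportion to $\omega$ lands in this set with probability at least $s/(4r)$. By Step 2 and a union bound over $j$, $s$ and $u^\circ$, some $\tilde O(r)$ such points hit all these sets with probability at least $1/2$. By (5) we have $|\phi|\le\beta$, so this sampling distribution has density at most $\beta^2$. Uniform points therefore succeed with probability $\exp(-\tilde O(r))$. ∎

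**Lemma A.9.** In the light case, at price $\tilde O(n^{3/4})$ one can guess a set $A'$ with $\Pr[A']\ge1-2\rho$ and a vector $u$ such that, for some $e$ with $|e|\le6$,
$$|Z-\langle u+e,x\rangle|\le1/n\qquad\text{on }A'.$$

*Proof.* Define a norm on $U$ by $\|a\|_*=\min\{\|v\|_A+\zeta|v|:P_Uv=a\}$. It lies between $\zeta|a|$ and $2|a|$. For $a\in U$, let $u_a=\mathsf{Reg}(a)$ and compute
$$\nu(a)=P\Big(V(u_a)+\max_{x\in A_0}|\langle u_a,x\rangle|\Big)+\zeta|u_a| .$$
By (5) and Lemmas A.7 and A.8, for some $P_1=O(\beta P)$,
$$\|a\|_*\le\|u_a\|_A+\zeta|u_a|\le\nu(a)\le P_1\|a\|_* .$$

Maintain a basis $(a_i)$ of $U$ with $\nu(a_i)\le1$. Start from orthogonal vectors of length $1/(2P_1)$. Search all $a=\sum c_ia_i$ in which one coefficient is $\pm2$ and the others are multiples of $1/(4rP_1)$ in $[-2,2]$. If some such $a$ has $\nu(a)\le1$, exchange it for the basis vector with coefficient $\pm2$.

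Each exchange doubles the determinant, and $|a_i|\le1/\zeta$ throughout. So there are $\mathrm{poly}(n,b)$ exchanges. The search takes time $\mathrm{poly}(m)\exp(\tilde O(r))$ and makes no guesses.

When the search ends, every $a$ with $\|a\|_*\le1/(2P_1)$ has coefficients smaller than $2$ in absolute value. Otherwise we could scale it down and round it to a candidate of norm at most $1/P_1$, which would have been accepted. Since $\|P_Uw\|_*\le2$, we have $P_Uw=\sum c_ia_i$ with $|c_i|\le8P_1$.

Guess numbers $c_i'$ within $1/(nr\beta)$ of the $c_i$. The price is $\tilde O(r)$. Put
$$A'=\{x:|\langle u_{a_i},x\rangle|\le\beta\text{ for all }i\},\qquad w'=w+\sum_i(c_i'-c_i)u_{a_i}.$$
Then $A'\supseteq A$ by (5), and $|\langle w'-w,x\rangle|\le1/n$ on $A'$. The vector $P_Uw'=\sum c_i'a_i$ is known. By Lemma A.7, $u=\mathsf{Reg}(P_Uw')$ satisfies $|u-w'|\le5(1+1/n)\le6$. ∎

### A.6 Completing the Proof

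*Proof of Lemma A.1.* By Lemmas A.5 and A.6, we may assume the light case. Guess $A'$ and $u$ as in Lemma A.9, and write $Y=\langle u+e,x\rangle$. Let $K_0=C\varepsilon^{-3/2}\rho^{-1/2}$ for a large constant $C$.

*Case 1: $\Pr[|Z|\le1/K_0]\le\varepsilon$.* Split off $B=\{x\in A':|\langle u,x\rangle|\le8/\sqrt\varepsilon\}$. A point outside $B$ lies outside $A'$, lies in $N$, or has $|\langle e,x\rangle|>6/\sqrt\varepsilon$. So $\Pr[B]\ge1-2\varepsilon$. Also $\mathbb E_BZ^2=O(1/\varepsilon)$. Thus $B$ is $(O(K_0/\sqrt\varepsilon),2\varepsilon)$-anticoncentrated, and we finish.

*Case 2: $\Pr[|Z|\le1/K_0]>\varepsilon$.* The event $\{x\in A',\ |Y|\le2/K_0\}$ has probability at least $\varepsilon/2$. Apply Lemma A.3 with $L=n^{1/4}$ and $\theta=\varepsilon/(288K_0^2)$. The parts in which this event has probability at least $\varepsilon/4$ have total mass at least $\varepsilon/4$. Let $B$ be one of them.

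Use the $\theta$-features on $B$. Write $\langle P_\theta e,x\rangle=\langle\bar e,\bar x\rangle$ and $\bar Y=\langle u,x\rangle+\langle\bar e,\bar x\rangle$. Since $\mathbb E_B(Y-\bar Y)^2\le36\theta$, we have $\Pr_B[|\bar Y|\le3/K_0]\ge\varepsilon/8$.

Apply Lemma A.4 to $\bar e$, with $\delta=\eta=1$, $\Omega=K_0$, $R^2=8n/\theta$ and
$$h_x(z)=\frac12\int_0^{K_0(\langle u,x\rangle+z)/3}\mathrm{sinc}^2s\,ds .$$
Here $\chi\ge K_0\varepsilon/100$ and $|\mathbb E[f_0\bar x]|\le1$. So $\hat e=-\hat z/\hat\chi$ is within $O(1/(K_0\varepsilon))$ of $\bar e$. The known function $\hat Y=\langle u,x\rangle+\langle\hat e,\bar x\rangle$ therefore satisfies
$$\mathbb E_B(\hat Y-Y)^2=O(\varepsilon\rho/C^2).$$
Split off $G_B=\{x\in B\cap A':|\hat Y|\le1/4\}$. By Chebyshev's inequality, $\Pr_B[G_B]\ge\varepsilon/8$ and $\Pr_B[G_B,\ |Z|\ge1/2]\le\varepsilon\rho/16$.

The union $G$ of these sets has mass at least $\varepsilon^2/32$. The event $|Z|\ge1/2$ has probability at most $\rho/2$ in $G$, and more than $\rho$ in $S$. By Pinsker's inequality, the information gained is $\tilde\Omega(1)$. The average of $|\bar e|^2$ over all parts is at most $36$, so the expected cost is $\tilde O(n^{3/4})$. This is progress with $\delta=1$. ∎

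*Proof of Lemma 3.1.* Starting from $[m]$, alternate the partition of Lemma A.2 with the tree of Lemma A.1. For a given $w$, follow the strategies of Lemma A.1 until every branch finishes. This happens because progress strictly refines a cell.

By the chain rule, the information gains, weighted by cell size, sum to at most $H(\Lambda)=O(\log(nb))$. The use of Lemma A.2 after a progress step costs $\tilde O(1)$, which is absorbed by $\tilde O(\delta n^{3/4})$. Each point takes part in one finishing step. So the whole strategy has expected cost $C_1=\tilde O(n^{3/4})$.

Build only the nodes of path cost at most $C_2=C_1/\varepsilon^2$, and merge consecutive splits. The depth is then $O(C_2)$. The values $e^{-\text{cost}}$ sum to at most one on each level, so there are $O(C_2e^{C_2})$ nodes. Let $\mathcal F$ contain their cells. For each split node, also include the union of its omitted children.

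The truncated strategy partitions $[m]$ into members of $\mathcal F$. By Markov's inequality, with probability at least $1-\varepsilon$, truncation affects at most $\varepsilon m$ points. The anticoncentrated cells then contain at least $(1-3\varepsilon)m$ points. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

## B Proofs for Section 4

We first convert features defined only on a sample into a hypothesis on $X$. This is a transductive form of the standard online-to-batch conversion.

**Lemma B.1.** Let $I$ be $[-1,1]$ or $[0,1]$. Suppose a randomized algorithm maps $x_1,\dots,x_m$ to a subspace $\mathcal V\subseteq\mathbb R^m$ of dimension at most $d$. For i.i.d. examples $(x_i,z_i)$ with $|z_i|\le1$, let
$$\gamma=\mathbb E\max_{f\in\mathcal V\cap I^m}\frac1m\sum_iz_if_i .$$
Then, with overhead polynomial in $m$, one can learn a function $q$ taking values in the endpoints of $I$ such that $\mathbb E[z\,q(x)]\ge\gamma-3\sqrt{d/m}$. Failure probability $\x!$ costs a factor $O(\log(1/\xi))$ in running time, for any $\xi\in(0,1/2)$.

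*Proof.* Let $\Pi$ be the projection onto $\mathcal V$. Starting from $f^1=0$, let $f^{i+1}$ be the point of $\mathcal V\cap I^m$ nearest to $f^i+\sqrt{m/d}\;z_i\Pi e_i$. Since $\sum_i|\Pi e_i|^2\le d$, the usual telescoping of squared distances gives
$$\sum_iz_if^i_i\ge\sum_iz_if_i-\sqrt{md}\qquad\text{for all }f\in\mathcal V\cap I^m .$$

The number $f_i^i$ does not depend on $z_i$. Choose $i$ uniformly, and store the other examples and the random bits. On input $x$, put $x_i=x$ and compute $f_i^i$. Round it to an endpoint of $I$ using a stored uniform threshold. The expected correlation is at least $\gamma-\sqrt{d/m}$. Repeating and validating on fresh examples gives the claim. ∎

*Proof of Theorem 4.1.* Apply Lemma 3.1 with $\varepsilon'=\varepsilon/(100k)$. Whiten each $B\in\mathcal F$ and let $B^\circ=\{x\in B:|x|^2\le n/\varepsilon'\}$. This omits at most an $\varepsilon'$ fraction of $B$, and $|\langle w,x\rangle|\le\sigma_B\sqrt{n/\varepsilon'}$ on $B^\circ$.

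Let $\mathcal V_1$ be spanned by the constant function and the products of each $\mathbf 1_{B^\circ}$ with the monomials of degree $O(K\sqrt n/\varepsilon'^{3/2})$. Fix a halfspace, and apply Claim D.6 on each anticoncentrated cell of its partition. This gives a function in $\mathcal V_1\cap[0,1]^m$ that approximates the halfspace. Its expected mean absolute error is at most $5\varepsilon'$, including the failure probability of Lemma 3.1.

Let $\mathcal V$ be spanned by the $k$-fold products of functions in $\mathcal V_1$. Its dimension is at most $d=\exp(n^{3/4}(k\ell)^{O(1)})$. Substitute the approximations of $h_1,\dots,h_k$ into the multilinear extension of $\tau$. The result lies in $\mathcal V\cap[-1,1]^m$ and has expected mean absolute error at most $10k\varepsilon'$. Now apply Lemma B.1 with $m=\lceil100d/\varepsilon^2\rceil$. For classification, take $z=2y-1$. ∎

*Proof of Theorem 4.2.* Let $\gamma=\varepsilon/18$, $k=\lceil4/\gamma^2\rceil$ and $\alpha=\varepsilon/12$.

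*Learning.* Following Hébert-Johnson et al. (2018), we find $p$ with
$$\big|\mathbb E[(y-p(x))\,\tau(p(x),h_1(x),\dots,h_{k+1}(x))]\big|\le\alpha\tag{7}$$
for all halfspaces $h_i$ and all $\tau$ with $|\tau|\le1$.

Keep the values of $p$ on a grid of spacing at most $\alpha^2/64$. For each grid value $v$, apply Theorem 4.1 to $z=(y-p(x))\mathbf 1(p(x)=v)$ and obtain $q_v$. Choose the accuracies to sum to $\alpha/4$, and put $q(x)=q_{p(x)}(x)$. If (7) fails, then $\mathbb E[(y-p)q]>3\alpha/4$.

Estimate this correlation to within $\alpha/4$, and stop if the estimate is at most $\alpha/2$. Otherwise replace $p$ by $p+\alpha q/4$, clipped and rounded. This lowers $\mathbb E(y-p)^2$ by at least $\alpha^2/32$, so there are $O(\alpha^{-2})$ rounds.

By (7) and linearity,
$$\big|F_j^{\mathcal D}(c)-F_j^{\mathcal D_p}(c)\big|\le\varepsilon/6\qquad\text{for all }c\in\mathcal C\cup\mathcal C_p^k.\tag{8}$$

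*Meeting targets with few groups.* Up to a constant, $F_j^{\mathcal D_p}(c)=\mathbb E[c\,d_j]$, where $d_j\in[-2,2]$ is a function of $p(x)$ and $g_j(x)$. Suppose some $c^*$ satisfies $F_j^{\mathcal D_p}(c^*)\le t_j$ for all $j\in\{0\}\cup J$.

Start from $c=0$ and estimate every $F_j^{\mathcal D_p}(c)$ to within $\gamma$. If some estimate exceeds $t_j+2\gamma$, replace $c$ by $c-\gamma d_j/4$, clipped to $[0,1]$, and repeat. Each update lowers $\mathbb E(c-c^*)^2$ by at least $\gamma^2/4$. After at most $k$ updates we have $c\in\mathcal C_p^k$ with $F_j^{\mathcal D_p}(c)\le t_j+\varepsilon/6$ for all $j$.

*Omniprediction.* By Lemma 3.1 of Hu et al. (2023), it suffices to check two conditions for each task:

1. Every $c\in\mathcal C$ has some $c'\in\mathcal C_p^k$ with $F_j^{\mathcal D_p}(c')\le F_j^{\mathcal D}(c)+\varepsilon/3$ for all $j$.
2. Every $c\in\mathcal C_p^k$ has $F_j^{\mathcal D}(c)\le F_j^{\mathcal D_p}(c)+\varepsilon/3$ for all $j$.

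The second follows from (8). The first follows from (8) and the procedure above with $t_j=F_j^{\mathcal D_p}(c)$.

*Solving a task.* Set $t_j=\varepsilon/3$ for $j\in J$. Try every multiple $t_0$ of $\varepsilon/6$ in $[-1,2]$, allowing $k$ updates each time and using fresh unlabeled examples for each estimate. Return the result for the smallest $t_0$ at which the procedure halts. It halts for the multiple in $(\beta,\beta+\varepsilon/6]$, so the output has the required objective and constraint values. ∎

## C Proof of Theorem 5.1

A facet may cut off only a small fraction of the points. We raise this fraction geometrically, using Lemma 3.1 only with constant accuracy.

**Lemma C.1.** For some $M=\exp(n^{3/4}\mathrm{polylog}(nb))$, a procedure running in time $\mathrm{poly}(m,M)$ has the following guarantee. Let $S$ be a cell, and let $T=\{x\in S:\langle w,x\rangle<0\}$ have density $\mu>0$ in $S$. Given only $S$, with probability at least $1/M$ the procedure outputs $G\subseteq S$ with
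$$|G\cap T|\ge\frac{|T|}M\qquad\text{and}\qquad\frac{|G\cap T|}{|G|}\ge\frac{10\mu}{1+10\mu}.$$

*Proof.* Let $\Gamma(G)=|G\cap T|-10\mu|G\setminus T|$. It suffices to obtain $\Gamma(G)\ge|T|/M$.

Apply Lemma 3.1 to $S$ with $\varepsilon_0=1/80$, and condition on its success. Whiten each cell $B\in\mathcal F$, and define
$$B^\circ=\{x\in B:|x|^2\le n/\varepsilon_0\},\qquad B_g=\{x\in B^\circ:\langle g,x\rangle\le-s|x|\},$$
where $s^2=K\sqrt{n/\varepsilon_0}\,\log(1/\varepsilon_0)$. Let $\pi=\Pr[\mathcal N(0,1)\ge s]$.

First let $g\sim\mathcal N(sw/\sigma_B,I)$. A point of $B^\circ$ lies in $B_g$ with probability at least $\pi$ if it is in $T$, and at most $\pi$ otherwise. If $\langle w,x\rangle\ge\sigma_B/K$, the probability is at most $\varepsilon_0\pi$. Summing over the partition for $w$,
$$\sum_{B\text{ not anticoncentrated}}\Gamma(B)+\sum_{B\text{ anticoncentrated}}\Big(\Gamma(B\setminus B^\circ)+\frac{\mathbb E\,\Gamma(B_g)}\pi\Big)\ge|T|-40\varepsilon_0\mu|S|=\frac{|T|}2 .$$

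Some term is therefore at least $|T|/(4|\mathcal F|)$. Suppose it is a Gaussian term. Since $\Gamma\le|T|$, we then have $\Gamma(B_g)\ge\pi|T|/(8|\mathcal F|)$ with probability at least $\pi/(8|\mathcal F|)$.

The procedure picks $B\in\mathcal F$ uniformly, draws $g\sim\mathcal N(0,I)$, and outputs one of $B$, $B\setminus B^\circ$ and $B_g$ at random. Claim D.5 completes the proof. ∎

*Proof of Theorem 5.1.* Start from $H=X$. Let $\mathcal D'$ be obtained by rejection sampling: discard examples outside $H$, keep those with $y=1$, and keep those with $y=0$ with probability $\varepsilon$. Set $z=1-2y$.

Suppose $\Pr[x\in H\setminus H^*]>\varepsilon$ for some polytope $H^*$ as in the theorem. Then the acceptance probability exceeds $\varepsilon^2$. Moreover, the outside of some facet of $H^*$ has $\mathcal D'$-mass at least $\varepsilon^2/k$, and $z=1$ on it almost surely.

On a sample from $\mathcal D'$, iterate Lemma C.1 $O(\log(k/\varepsilon))$ times. This raises the density of that region to at least $3/4$. So for some $M_1=M^{O(\log(k/\varepsilon))}$, with probability at least $1/M_1$, the final set $G$ has $\sum_{i\in G}z_i\ge m/M_1$.

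Let $\mathcal V$ be spanned by the indicators from $M_1$ independent runs. Apply Lemma B.1 with $I=[0,1]$ and $m=O(M_1^3)$. It yields a set $G\subseteq H$ with $\mathbb E_{\mathcal D'}[z\mathbf 1_G]=\Omega(1/M_1)$.

We verify the acceptance probability and this correlation on fresh examples, up to constant factors. If either check fails, we output $H$. Otherwise we remove $G$ from $H$ and repeat.

Every removed set satisfies
$$\Pr[G]=\Omega(\varepsilon^2/M_1)\qquad\text{and}\qquad\Pr[G,\,y=1]\le\varepsilon\Pr[G,\,y=0].$$
The removed sets are disjoint. Hence there are $O(M_1/\varepsilon^2)$ rounds, and the first guarantee holds. At termination, $\Pr[x\in H\setminus H^*]\le\varepsilon$ for every such $H^*$, which gives the second. A union bound over the rounds completes the proof. ∎

## D Helper Claims

We use the following known facts.

**Claim D.1** (matrix Chernoff bound; Tropp, 2012). Let $Y_1,\dots,Y_r$ be independent positive semidefinite matrices of dimension at most $n$, with $Y_i\preceq R\Sigma$ and $\mathbb EY_i\succeq\Sigma$. If $r\ge CR\log n$, their average is at least $\Sigma/2$ with probability at least $1/2$.

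**Claim D.2** (Khachiyan, 1996, with Carathéodory's theorem). Given points of $\mathbb R^n$ that span a space of dimension $r$, one can find in polynomial time a distribution on at most $n^2+1$ of them with the following property. Its second moment matrix $\Sigma$ has rank $r$, and $x^\top\Sigma^+x\le r+1/100$ for all the points.

**Claim D.3** (Dunagan and Vempala, 2004). For every distribution on $b$-bit integer vectors and every $\eta\in(0,1/2)$, there is a set $A$ of mass at least $1-\eta$ such that, for all $u$,
$$\max_{x\in A}\langle u,x\rangle^2\le\mathrm{poly}(n,b,1/\eta)\;\mathbb E[\langle u,x\rangle^2\mid A].$$

**Claim D.4** (Sudakov's inequality). If $\mathbb E\sup_{z\in\mathcal K}\langle z,\xi\rangle\le W$ for a standard Gaussian vector $\xi$, then $\mathcal K$ is covered by $\exp(O(W^2/\eta^2))$ balls of radius $\eta$.

**Claim D.5** (Cauchy–Schwarz). An event of probability $q$ under $\mathcal N(v,tI)$ has probability at least $q^2e^{-|v|^2/t}$ under $\mathcal N(0,tI)$.

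**Claim D.6** (Jackson's theorem). For $D\ge1$, some polynomial of degree $O(D/\varepsilon)$ maps $[-1,1]$ into $[0,1]$ and is within $\varepsilon$ of $\mathbf 1(z>0)$ whenever $1/D\le|z|\le1$.
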